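# Certifying Counterfactual Distributions without a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel methods for unobserved confounding rest on a latent factor model, and their guarantees fail when the model does. We show that two measurements per unit–time entry make the model unnecessary for valid inference. Assuming only overlap and independent measurements, we construct finite-sample confidence sets for the root mean square individual distributional treatment effect, for average effects, and for the whole array of counterfactual distributions. Confounders may be specific to each entry. If a Lipschitz factor model of unknown dimension $r$ happens to hold, then with $N\ge T$ units and periods and $n$ measurements per entry, the first two sets have squared radius

$$\min\Big\{(n^2NT^2)^{-\frac1{r+2}},\,(n^2NT)^{-\frac2{r+4}}\Big\}+N^{-2/r}+T^{-1}$$

up to a logarithm. We prove that this is the minimax rate for detecting and measuring individual effects, for all $(n,N,T)$, even when the model class is known and treatment is randomized. It can be polynomially faster than the rate at which an oracle knowing the latent factors learns those effects. With one measurement per entry, every valid test is powerless against some constant effects.

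## 1 Introduction

A mobile health app decides repeatedly whether to prompt each of $N$ users, and records several step counts after each of $T$ decisions. Let $A_{i,t}\in\{0,1\}$ be the decision for user $i$ at time $t$. The data are

$$\text{for } i\in[N],\ t\in[T]:\qquad X_1(i,t),\dots,X_n(i,t)\ \sim\ \mu^{(A_{i,t})}_{i,t}. \tag{1}$$

The analyst wants to know whether prompting changes anyone's outcome distribution, and by how much. The difficulty is that the decisions may depend on unrecorded circumstances that also shape $\mu^{(0)}_{i,t}$ and $\mu^{(1)}_{i,t}$.

Choi, Feitelberg, Chin, Agarwal and Dwivedi [5] introduced this distributional matrix completion problem. They defined the individual distributional treatment effect (iDTE) as the maximum mean discrepancy between the two distributions of an entry. Their kernel nearest neighbors method estimates it under a factor model, with assignment independent of the column factors given the row factors.

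Two questions remain. Can conclusions be protected against failure of the factor model, which is the assumption that removes the confounding? And how small an effect can be detected? We answer both with one procedure.

### 1.1 Our contributions and related work

- **Validity without a model.** For $n\ge2$, our confidence sets cover for every array of distributions and every assignment mechanism with overlap (Thm. 1).
- **Adaptive width.** Under a Lipschitz factor model they shrink at the rate above, without knowledge of its dimension or Lipschitz constant (Thm. 2). A polynomial-time version attains the rate, up to logarithms, when $n^2T\ge N^{4/r}$ (Prop. 1).
- **Optimality.** No test detects smaller individual effects, even in a randomized trial with a known model class. Unless the term $1/T$ dominates, no model-free confidence set for the average effect is smaller (Thm. 3).
- **Necessity of replication.** For $n=1$, consistent model-free testing is impossible (Prop. 2).

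**Factor models and nearest neighbors.** Under random sampling at a constant rate, the squared error bound of [5] is $(nN)^{-2/(r+2)}+T^{-1/2}$, up to logarithms. Two-sided neighbors [14] and low-rank distributional completion [18] are other point estimators. The confidence intervals of [6, 8, 14] concern means, are asymptotic, and require the factor model. Our coverage does not. We do require overlap, which [5] relaxes.

**Assumption-free inference.** Conditional independence testing [15] and inference on a regression function [2] are impossible in general without assumptions. Repeated design points can restore inference in regression [11] and in unconfounded matrix completion [4]. Our overlap condition is a sensitivity model in the spirit of [16]. Rosenbaum [13] observed that homogeneous comparisons are less sensitive to hidden bias. We combine these ideas: replication lets us measure the homogeneity of strata that were themselves found from the outcomes. For observed covariates, the mean squared distributional effect was studied in [12].

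**Latent block models.** Searching over block structures is standard in graphon estimation [10]. Even, Giraud and Verzelen [9] show that exhaustive search recovers well-separated Gaussian biclusters at the scale of our penalty (3). We need no separation, and we prove that below this scale the blocks cannot even be detected. Second-moment bounds for clustering with a fixed number of clusters appear in [1]. Ours allows the number of clusters to grow polynomially.

### 1.2 Organization

Sec. 2 gives the set-up, Sec. 3 the algorithm and Sec. 4 the results. Proofs are in the appendices.

**Notation.** Entries are written $c=(i,t)$, and $M=NT$. Rows and columns play symmetric roles, so we take $N\ge T\ge2$. For a matrix, $\|W\|$ and $\|W\|_F$ are the operator and Frobenius norms. The constant $C$ may change from line to line.

## 2 Background and problem set-up

### 2.1 Background on reproducing kernels

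Let $\mathbf k$ be a measurable kernel with $\sup_x\mathbf k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. A distribution $\mu$ has mean embedding $\int\mathbf k(x,\cdot)\,d\mu(x)$. Inside a norm we identify $\mu$ with its embedding, so $\|\mu-\nu\|$ is the maximum mean discrepancy.

Write $m^a_c$ for the embedding of $\mu^{(a)}_c$, and $m_c=m_c^{A_c}$. Arrays $y\in\mathcal H^M$ have norm $\|y\|^2=\sum_c\|y_c\|^2$. Real $M\times M$ matrices act on them in the usual way.

### 2.2 Estimands

The individual effects are $\mathrm{iDTE}_c=\|m^1_c-m^0_c\|$. Their root mean square, and the average effect, are

$$\psi=\Big(\frac1M\sum_c \mathrm{iDTE}_c^2\Big)^{1/2},\qquad \bar\tau=\frac1M\sum_c(m^1_c-m^0_c).$$

For a characteristic kernel, $\psi=0$ exactly when treatment changes no entry's distribution. Effects of opposite sign do not cancel in $\psi$. For the linear kernel, $\bar\tau$ is the usual average treatment effect.

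We also consider weighted averages $M^{-1}\sum_c\omega_cm^a_c$, where $M^{-1}\sum_c\omega_c^2\le1$. The weights may depend on the assignments $\mathcal A=(A_c)$ but not on the measurements. This covers subgroups, fixed policies and effects on the treated.

### 2.3 Modeling assumptions

The distributions $\mu_c^{(a)}$ are fixed and arbitrary. If they are random, read everything conditionally on them and on any hidden confounders.

**Assumption 1 (Measurements).** Given $\mathcal A$, all measurements are independent and follow (1).

**Assumption 2 (Overlap).** There are a known $p\in(0,1/2)$ and some fixed ordering of the entries such that

$$p\le\mathbb P(A_c=1\mid\text{earlier assignments})\le1-p\quad\text{for every }c.$$

The propensities are unknown and need not be smooth or of low rank. They may depend on both potential distributions of every entry.

The next class is used only to measure the width of our confidence sets. It is the Lipschitz model of [5], with no sampling assumption on the factors.

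**Definition 1.** An array belongs to $\mathcal F_{r,L}$ if $m^a_{i,t}=g_a(u_i,v_t)$ for some points $u_i,v_t\in[-1,1]^r$ and maps $g_0,g_1$ satisfying

$$\|g_a(u,v)-g_a(u',v')\|\le L\,(\|u-u'\|_2\vee\|v-v'\|_2).$$

## 3 Certified Stratification Algorithm

Let $n\ge2$. Define $\widehat G_{cc'}$ as the average of $\mathbf k(X,X')$ over pairs of distinct measurements, with $X$ from entry $c$ and $X'$ from entry $c'$. For a symmetric matrix $W$, put

$$\widehat Q(W)=\sum_{c,c'}W_{cc'}\widehat G_{cc'}.$$

Given $\mathcal A$, this is unbiased for $\langle m,Wm\rangle$. The diagonal terms are where two measurements are needed.

A *stratification* $z$ partitions the rows into $K_z$ groups and the columns into $K'_z$ groups. Its $J_z=K_zK'_z$ rectangles are called *strata*. For a stratum $B$, let $B_a=\{c\in B:A_c=a\}$. Call $B$ *balanced* if $|B_a|\ge p|B|/2$ for both arms. Let $q(z)$ be the fraction of entries in unbalanced strata.

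**(1) Pool.** For $c$ in a balanced stratum $B$, let $\widehat\mu^{(a)}_{c,z}$ be the empirical distribution of all measurements in $B_a$. Elsewhere use the zero measure. The matrix $S_a$ describes this operation: $(S_ay)_c$ is the mean of $y$ over $B_a$ if $B$ is balanced, and zero otherwise. With $\Delta=S_1-S_0$, set

$$\widehat\psi_z=\big\{\widehat Q(\Delta^\top\Delta)_+/M\big\}^{1/2}.$$

**(2) Certify.** Let $\Pi$ be the orthogonal projection that averages within each nonempty set $B_a$. Fix $\delta\in(0,1)$ and put

$$\ell_0=\log(40/\delta),\qquad \ell_z=2N\log K_z+2T\log K_z'+\ell_0 .$$

The *certificate* of $z$ is

$$\widehat\rho(z)=\widehat Q(I-\Pi)_+/M+q(z)+e(z), \tag{2}$$

where

$$e(z)=\frac{\sqrt{J_z\ell_z}}{nM}+\frac{\ell_z}{M}+\frac1n\sqrt{\frac{\ell_0}{M}}. \tag{3}$$

The first term of (2) estimates how much the distributions differ within strata, net of sampling noise.

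**(3) Select.** Choose $\widehat z$ to minimize $\widehat\rho(z)$.

**Computation.** A certificate takes polynomial time to evaluate, whereas step (3) is an exhaustive search. Coverage holds for all $z$ simultaneously. Any heuristic search is therefore valid, and can only affect the width.

## 4 Main Results

### 4.1 An instance-based guarantee

Let $\bar m^a_B$ be the mean of $m^a$ over all of $B$, including entries where arm $a$ is unobserved. The heterogeneity of $z$ is

$$V(z)=\frac1M\sum_{a}\sum_B\sum_{c\in B}\|m_c^a-\bar m^a_B\|^2 .$$

Set $s=\lceil16\log(T)/p\rceil$.

**Theorem 1 (Model-free guarantee).** *Let Assumptions 1 and 2 hold with $n\ge2$, and fix weights $\omega$. There is a constant $C_0$ depending only on $p$ such that, with probability at least $1-\delta$, the following hold for every $z$ and both arms:*

$$
\begin{aligned}
&\text{(a)}\quad(\widehat\psi_z-\psi)^2\le C_0\,\widehat\rho(z),\\
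&\text{(b)}\quad\Big\|\frac1M\sum_c\omega_c\big(\widehat\mu^{(a)}_{c,z}-\mu^{(a)}_c\big)\Big\|^2\le C_0\,\widehat\rho(z),\\
&\text{(c)}\quad\frac1M\sum_c\big\|\widehat\mu^{(a)}_{c,z}-\mu^{(a)}_c\big\|^2\le C_0\Big\{\widehat\rho(z)+\frac{J_z}{nM}\Big\}.
\end{aligned}
$$

*On the same event, every $z$ whose strata all have at least $s$ entries satisfies*

$$\text{(d)}\quad\widehat\rho(z)\le C_0\{V(z)+e(z)+1/T\}.$$

The right sides of (a)–(c) are computable, so these are confidence statements. If the array has no structure, they stay wide and still cover. By Markov's inequality, (c) also gives intervals that cover $\mathrm{iDTE}_c$ for all but any prescribed fraction of the entries.

### 4.2 Guarantees under a factor model

Define $\rho_1=(n^2NT^2)^{-1/(r+2)}$ and $\rho_2=(n^2NT)^{-2/(r+4)}$, and let

$$\rho_\star=\max\big\{\rho_1\wedge\rho_2,\ N^{-2/r},\ T^{-1}\big\},$$

$$\rho_{\rm learn}=\max\big\{(nNT)^{-\frac1{r+1}}\wedge(nN)^{-\frac2{r+2}},\ N^{-2/r},\ T^{-1}\big\}.$$

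**Theorem 2 (Adaptive width).** *Suppose in addition that the array lies in $\mathcal F_{r,L}$. On the event of Thm. 1, with $C=C(p,r,L)$,*

$$\widehat\rho(\widehat z)\le C\rho_\star\log(T/\delta),\qquad \min_z\Big\{\widehat\rho(z)+\frac{J_z}{nM}\Big\}\le C\rho_{\rm learn}\log(T/\delta).$$

Consider the test that rejects $\psi=0$ when $\widehat\psi_{\widehat z}^2>C_0\widehat\rho(\widehat z)$. It has level $\delta$ without any factor model. On $\mathcal F_{r,L}$ it has power at least $1-\delta$ once $\psi^2>4C_0C\rho_\star\log(T/\delta)$.

The first term of $\rho_{\rm learn}$ is the usual rate for estimating the array when the factors are known. For $N=T$ and fixed $n$, the squared errors are $N^{-\gamma}$ up to logarithms, with these exponents $\gamma$:

| | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|---|
| Kernel nearest neighbors bound [5] | $1/2$ | $1/2$ | $2/5$ | $2/(r+2)$ |
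| Learning the array with known factors | $1$ | $2/3$ | $1/2$ | $2/(r+1)$ |
| Model-free inference on $\psi$ and $\bar\tau$ | $1$ | $3/4$ | $3/5$ | $2/r$ |

In part of the parameter range, exhaustive search is unnecessary.

**Proposition 1 (Polynomial-time selection).** *Under the conditions of Thm. 2, with $s\le N$, a nearest-neighbor rule finds in polynomial time a stratification $z$ such that, with probability at least $1-2\delta$,*

$$\widehat\rho(z)\le C\log^2(N/\delta)\Big\{N^{-2/r}+\frac1T+\frac1{n\sqrt T}\Big\}.$$

This matches $\rho_\star$ up to logarithms when $n^2T\ge N^{4/r}$. In particular, it covers square panels with $r\ge4$.

### 4.3 Rate optimality

Assume that $\mathbf k(x_+,\cdot)\ne\mathbf k(x_-,\cdot)$ for two points $x_\pm$. A *randomized trial* assigns treatments by independent fair coins.

**Theorem 3 (Minimax optimality up to a logarithmic factor).** *There is $c_\star>0$, depending only on $r,L,p$ and $\mathbf k$, such that the following hold for all $n\ge1$ and $N\ge T\ge2$.*

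*(a) In a randomized trial, every test $\varphi$ satisfies*

$$\sup_{\mathcal F_{r,L}:\ \psi=0}\mathbb P(\varphi=1)+\sup_{\mathcal F_{r,L}:\ \psi^2\ge c_\star\rho_\star}\mathbb P(\varphi=0)\ge0.9 .$$

*(b) Suppose that $\rho_\star>1/T$ and $M\ge320/(1-2p)^2$. Let a confidence set cover $\bar\tau$ with probability at least $0.9$ whenever Assumptions 1 and 2 hold. Then in a randomized trial on some array in $\mathcal F_{r,L}$, its squared diameter is at least $c_\star\rho_\star$ with probability at least $1/2$.*

Part (a) also bounds the error of every estimator of $\psi$. Together with Thm. 2, it identifies the minimax rate for both detection and estimation. It shows that randomization and knowledge of the model class are together worth at most a logarithmic factor.

Replication cannot be dispensed with in the same way.

**Proposition 2 (One measurement is not enough).** *Let $n=1$, and let a test of $\psi=0$ have level $\delta$ under Assumptions 1 and 2. Its power is at most $\delta$ in every randomized trial with*

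$$\frac p{1-p}\le\frac{d\mu_c^{(1)}}{d\mu_c^{(0)}}\le\frac{1-p}p\quad\text{for all }c.$$

These alternatives include an effect of constant size shared by all entries, however large the panel.

### 4.4 Proof strategy

The upper bound has two ingredients. First, overlap forces the unobserved distributions in a stratum to be about as homogeneous as the observed ones, uniformly over all stratifications. Second, replication makes the observed homogeneity estimable.

Estimating $J$ stratum means costs $J/(nM)$. An unbiased quadratic statistic fluctuates only by $\sqrt{J\ell}/(nM)$ across $e^\ell$ candidates. We can therefore find and certify strata that are too small for their means to be learned accurately. This explains the gap between $\rho_\star$ and $\rho_{\rm learn}$.

For the lower bound, we show that a block array with hidden labels is indistinguishable from an array of independent signs. We remove the row structure and then the column structure, using the same lemma twice. In the independent array, the observed arm says nothing about the other arm.

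## 5 Discussion

With two measurements per entry, the factor model determines the width of a confidence set but is not needed for its coverage. The resulting interval for the size of individual effects is minimax optimal up to a logarithm.

Several limits remain. Overlap excludes staggered adoption. Assumption 1 excludes dependent replicates and assignments that react to past measurements. We have not optimized the constants or the logarithm. The lower bounds range over arbitrary factor positions, and a known sampling law might permit faster tests in some regimes. We also do not know whether $\rho_\star$ is attainable in polynomial time in all regimes.

## References

1. Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.
2. Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.
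3. Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
4. Carpentier, A., Klopp, O., Löffler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. *Bernoulli* 24.
5. Choi, K., Feitelberg, J., Chin, C., Agarwal, A. and Dwivedi, R. (2024). Learning counterfactual distributions via kernel nearest neighbors. arXiv:2410.13381.
6. Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.
7. Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15.
8. Dwivedi, R., Tian, K., Tomkins, S., Klasnja, P., Murphy, S. and Shah, D. (2025). Counterfactual inference in sequential experiments. *Ann. Statist.* 53.
9. Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
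10. Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.
11. Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.
12. Park, J., Shalit, U., Schölkopf, B. and Muandet, K. (2021). Conditional distributional treatment effect with kernel conditional mean embeddings and U-statistic regression. *ICML*.
13. Rosenbaum, P. R. (2005). Heterogeneity and causality: unit heterogeneity and design sensitivity in observational studies. *Amer. Statist.* 59.
14. Sadhukhan, T., Paul, M. and Dwivedi, R. (2024). Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.
15. Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
16. Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101.
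17. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
18. Wang, J. and Wong, R. K. W. (2026). Low-rank distributional matrix completion. arXiv:2606.04176.

## Appendix A. Proof of Thm. 1: Model-free guarantee

Put $\zeta_{cj}=\mathbf k(X_j(c),\cdot)-m_c$ and $\xi_c=n^{-1}\sum_j\zeta_{cj}$. Given $\mathcal A$, the $\zeta_{cj}$ are independent and centered, with norm at most $2$. Expanding the definition of $\widehat Q$ gives

$$\widehat Q(W)=\langle m,Wm\rangle+2\langle\xi,Wm\rangle+\Xi(W). \tag{4}$$

Here $\Xi(W)$ is $\widehat Q(W)$ with each kernel evaluation replaced by the inner product of the corresponding $\zeta$'s. It is linear in $W$.

**Lemma A.1 (Measurement noise).** *Condition on $\mathcal A$. Fix $y\in\mathcal H^M$, a symmetric $W$ and $\ell\ge1$. For a universal $C$, each of the following fails with probability at most $e^{-\ell}$:*

$$|\langle\xi,y\rangle|\le C\|y\|\sqrt{\ell/n},\qquad |\Xi(W)|\le C\big(\|W\|_F\sqrt\ell+\|W\|\ell\big)/n .$$

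*If $W\succeq0$, then always $\langle\xi,W\xi\rangle\le\Xi(W)+8\operatorname{tr}(W)/n$.*

*Proof.* The first bound is Hoeffding's inequality.

For the second, write $\Xi(W)=\sum_{\alpha\ne\beta}\widetilde W_{\alpha\beta}\langle\zeta_\alpha,\zeta_\beta\rangle$, where $\alpha,\beta$ index measurements and

$$\widetilde W=W\otimes\frac{\mathbf 1\mathbf 1^\top}{n^2}+\operatorname{diag}(W)\otimes\Big(\frac{\mathbf 1\mathbf 1^\top-I}{n(n-1)}-\frac{\mathbf 1\mathbf 1^\top}{n^2}\Big).$$

This matrix has zero diagonal, $\|\widetilde W\|_F\le2\|W\|_F/n$ and $\|\widetilde W\|\le2\|W\|/n$.

The decoupling inequality [17, Thm. 6.1.1 and Ex. 6.1.4] states that, for convex $F$ and an independent copy $\zeta'$,

$$\mathbb EF(\Xi)\le\mathbb EF\Big(4\sum\widetilde W_{\alpha\beta}\langle\zeta_\alpha,\zeta'_\beta\rangle\Big).$$

Symmetrizing both sequences gives $\mathbb Ee^{\lambda\Xi}\le\mathbb Ee^{16\lambda\,\varepsilon^\top R\varepsilon'}$. Here $\varepsilon,\varepsilon'$ are independent uniform sign vectors and $R_{\alpha\beta}=\widetilde W_{\alpha\beta}\langle\zeta_\alpha,\zeta'_\beta\rangle$.

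Clearly $\|R\|_F\le4\|\widetilde W\|_F$. Applying $\widetilde W$ to the arrays $(w_\alpha\zeta_\alpha)$ and $(w'_\beta\zeta'_\beta)$, for real vectors $w,w'$, shows that $\|R\|\le4\|\widetilde W\|$. Comparing signs with Gaussians, for $|\lambda|\|R\|\le1/2$,

$$\mathbb E_{\varepsilon,\varepsilon'}e^{\lambda\varepsilon^\top R\varepsilon'}\le\det(I-\lambda^2R^\top R)^{-1/2}\le e^{\lambda^2\|R\|_F^2}.$$

Chernoff's method now gives the second bound.

Finally, $\langle\xi,W\xi\rangle$ and $\Xi(W)$ differ only in their diagonal terms. The quantity $\|\xi_c\|^2$ exceeds the average of $\langle\zeta_{cj},\zeta_{cj'}\rangle$ over $j\ne j'$ by at most $8/n$. ∎

For an arbitrary partition of the entries into strata, define $\Pi$, $V$ and $q$ as before. Put $b=\|(I-\Pi)m\|^2/M$. Note that $b\le V$.

**Lemma A.2 (From observed to counterfactual entries).** *Fix a partition and $\ell>0$.*

*(a) With probability at least $1-2e^{-\ell}$, $\ p^2V\le2b+16\ell/M$.*

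*(b) If all strata have at least $s$ entries, then with probability at least $1-2e^{-\ell}$, $\ q\le(32/p)(\ell/M+1/T)$.*

*Proof.* Fix an arm $a$. By Assumption 2 and sequential coupling, there are independent Bernoulli$(p)$ variables $I_c\le\mathbf 1\{A_c=a\}$.

(a) Let $V_a$ and $b_a$ be the contributions of arm $a$ to $V$ and $b$. Put $d_{cc'}=\|m^a_c-m^a_{c'}\|^2\le4$. The pairwise formula for a variance gives

$$Mb_a\ge U:=\sum_B\frac1{|B|}\sum_{\{c,c'\}\subset B}I_cI_{c'}d_{cc'},\qquad \mathbb EU=p^2MV_a .$$

We use the averaging device of [3]. Number the entries of $B$, and split its pairs into $|B|$ matchings according to the sum of their numbers modulo $|B|$. Choosing one matching uniformly in each stratum expresses $U$ as an average of variables $U'$. Each $U'$ is a sum of independent terms in $[0,4]$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp(\mathbb EU'/8-U'/4)\le1$. By Jensen's inequality the same holds for $U$. Thus $\mathbb EU\le2U+8\ell$ with probability at least $1-e^{-\ell}$. Sum over the arms.

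(b) Let $F$ count the entries in strata with $\sum_{c\in B}I_c<p|B|/2$. These events are independent across strata, with probabilities at most $e^{-p|B|/8}$. Hence

$$\mathbb Ee^{pF/16}\le\prod_B\big(1+e^{-p|B|/16}\big)\le e^{M/T}.$$

Apply Markov's inequality and sum over the arms. ∎

**The good event.** For each $z$, apply Lem. A.2 with $\ell=\ell_z$. Conditionally on $\mathcal A$, apply Lem. A.1 with $\ell=\ell_z$ to

- the arrays $(I-\Pi)m$ and $\Delta^\top\Delta m$;
- the matrices $\Pi$, $\Delta^\top\Delta$, $S_a^\top S_a$ and $w_aw_a^\top$, where $w_a=S_a^\top\omega/M$ and $a=0,1$.

Also apply Lem. A.1 once to $W=I$ with $\ell=\ell_0$.

At most $K^N(K')^T$ stratifications have $K$ row groups and $K'$ column groups. Therefore $\sum_ze^{-\ell_z}\le3e^{-\ell_0}$. The total failure probability is at most $(12\cdot3+1)e^{-\ell_0}\le\delta$. We work on the complement, fix $z$, and allow $C$ to depend on $p$.

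**The certificate.** We have $\Xi(I-\Pi)=\Xi(I)-\Xi(\Pi)$ and $\|\Pi\|_F^2\le2J_z$. The term $\Xi(I)$ does not depend on $z$, so it needs no union bound. By (4),

$$\big|\widehat Q(I-\Pi)/M-b\big|\le C\sqrt{b\,\ell_z/M}+Ce\le b/2+Ce. \tag{5}$$

Together with $b\le V$ and Lem. A.2(b), this proves (d). Together with Lem. A.2(a), it gives $V\le C\widehat\rho$.

**The bias.** On a balanced stratum, Jensen's inequality gives

$$|B|\,\|\bar m^a_{B_a}-\bar m^a_B\|^2\le\frac2p\sum_{c\in B}\|m^a_c-\bar m^a_B\|^2 .$$

On an unbalanced stratum, each entry has error $\|m^a_c\|^2\le1$. Hence

$$\|S_am-m^a\|^2/M\le(1+2/p)V+q\le C\widehat\rho. \tag{6}$$

**Parts (b) and (c).** The estimates have embeddings $S_a(m+\xi)$. The matrix $S_a$ has rank at most $J_z$ and $\|S_a\|^2\le2/p$, so $\|w_a\|_2^2\le C/M$. Lem. A.1 gives

$$\langle\xi,w_aw_a^\top\xi\rangle\le Ce,\qquad \|S_a\xi\|^2/M\le C\{e+J_z/(nM)\}.$$

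Combine these with (6), using Cauchy–Schwarz for the bias in (b).

**Part (a).** Put $\widetilde\psi=\|\Delta m\|/\sqrt M$. By (6), $|\widetilde\psi-\psi|\le C\sqrt{\widehat\rho}$. The matrix $\Delta$ has rank at most $J_z$ and norm at most $C$. So (4) gives

$$|\widehat\psi^2-\widetilde\psi^2|\le C(\widetilde\psi\sqrt e+e).$$

Treating the cases $\widetilde\psi\le\sqrt e$ and $\widetilde\psi>\sqrt e$ separately, we obtain $|\widehat\psi-\widetilde\psi|\le C\sqrt e$. ∎

## Appendix B. Guarantees under a factor model

**Lemma B.1 (Grouping).** *Let $K\ge1$ and $1\le s\le N$ be integers. Any $N$ points of $[-1,1]^r$ can be split into at most $2K$ groups $G$, each of size at least $s$, with*

$$\frac1N\sum_G|G|\operatorname{diam}(G)^2\le C_r\big(K^{-2/r}+sN^{-2/r}+s/N\big).$$

*Proof.* Take a $1/r$-Hölder surjection from $[0,1]$ onto the cube, such as the Hilbert curve. Choose a preimage of each point. Sort the preimages and cut them into consecutive runs with sizes in $[s,2s)$.

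Split $[0,1]$ into $K$ equal intervals, and merge all runs contained in the same interval. The merged groups have diameter at most $C_rK^{-1/r}$.

At most $K\wedge(N/s)$ runs remain, and their lengths $l_j$ sum to at most one. They contribute at most

$$C_r\frac sN\sum_jl_j^{2/r}\le C_r\frac sN\max\{1,(N/s)^{1-2/r}\}\le C_r\big(s/N+sN^{-2/r}\big). \qquad ∎$$

### B.1 Proof of Thm. 2

If $s>N$, then $T\le N<s$ forces $N$ and $T$ to be bounded in terms of $p$. The claim then follows from (5) with a single stratum. So assume $s\le N$.

Let $\rho$ be $\rho_\star$ or $\rho_{\rm learn}$. Put $K_0=\rho^{-r/2}\ge1$ and $K=\lceil K_0\rceil$. Group the rows by Lem. B.1. Group the columns by a regular grid with $\lfloor K^{1/r}\rfloor^r$ cubes.

Every stratum of the resulting $z$ has at least $s$ entries. Since $\rho\ge N^{-2/r}\vee T^{-1}$,

$$V(z)\le C\rho\log T,\qquad J_z\le8K_0(K_0\wedge T),\qquad \ell_z\le CN\log(T/\delta).$$

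The last two terms of (3) are therefore at most $C\log(T/\delta)/T$. For the first term, note that

$$\rho\ge\rho_1\iff n^2\rho^2NT^2\ge K_0^2,\qquad \rho\ge\rho_2\iff n^2\rho^2NT^2\ge K_0T. \tag{7}$$

The same equivalences hold with all inequalities reversed.

For $\rho=\rho_\star$, (7) gives $J_z\le8n^2\rho^2NT^2$. The first term of (3) is then at most $C\rho\sqrt{\ell_z/N}$.

For $\rho=\rho_{\rm learn}$, either $K_0^2\le n\rho M$ or $K_0T\le n\rho M$. Hence $J_z/(nM)\le8\rho$, and we use $\sqrt{J_z\ell_z}\le J_z+\ell_z$.

In both cases Thm. 1(d) completes the proof. ∎

### B.2 Proof of Prop. 1

For $i\ne j$, define

$$d_{ij}=\frac1T\sum_{t,a}\|m^a_{i,t}-m^a_{j,t}\|^2.$$

Consider the partition into the $T$ pairs $\{(i,t),(j,t)\}$ and singletons. For this partition, let $\widehat d_{ij}=2\widehat Q(I-\Pi)/T$. This is a version of the row distance of [5].

Here $I-\Pi$ is a projection of rank at most $T$, and $MV=Td_{ij}/2$. Apply Lems. A.1 and A.2(a) with $\ell=\log(4N^2/\delta)$. With probability at least $1-\delta$, all pairs satisfy

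$$d_{ij}\le C\big((\widehat d_{ij})_++\epsilon_0\big),\qquad \widehat d_{ij}\le2d_{ij}+C\epsilon_0,\qquad \epsilon_0=\frac{\sqrt{\ell/T}}n+\frac\ell T .$$

**The rule.** Let $\mathcal N_i$ consist of $i$ and its $s-1$ nearest rows under $\widehat d$. Let $R_i$ be the largest $(\widehat d_{ij})_+$ among these neighbors.

Scan the rows in increasing order of $R_i$. Select $\mathcal N_i$ if it is disjoint from all sets selected so far. For each row $i$ left uncovered, $\mathcal N_i$ meets a selected $\mathcal N_k$ with $R_k\le R_i$. Add $i$ to that group. Leave the columns as singletons.

**Its heterogeneity.** A member $j$ of a selected $\mathcal N_k$ has $d_{jk}\le C(R_k+\epsilon_0)$. Since $\sqrt d$ satisfies the triangle inequality, an added row has $d_{ik}\le C(R_i+\epsilon_0)$. Therefore

$$V(z)\le Cs\Big(\frac1N\sum_iR_i+\epsilon_0\Big).$$

Take the groups of Lem. B.1 with $K=N$. Each has at least $s$ rows, so $R_i\le4L^2\operatorname{diam}(G)^2+C\epsilon_0$ for $i\in G$. It follows that

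$$\frac1N\sum_iR_i\le C(sN^{-2/r}+s/N+\epsilon_0).$$

Finally, $J_z\le M$ and $\ell_z\le CN\ell$ give $e(z)\le C\epsilon_0$. Apply Thm. 1(d). ∎

## Appendix C. Minimax lower bound

### C.1 Hidden clusters are undetectable

**Lemma C.1.** *Let $N,T,D$ be positive integers. Draw labels $a_1,\dots,a_N$ from a finite set so that no label occurs more than $D$ times and*

$$\mathbb P(a_i=a\mid a_1,\dots,a_{i-1})\le D/N\quad\text{for all }i,a.$$

*Let $\varepsilon_i$ and $\theta_{at}$ be independent uniform signs, independent of the labels, and put $\sigma_{it}=\varepsilon_i\theta_{a_it}$. Given $\sigma$, observe independent variables with laws $(1+\sigma_{it}\phi_{it})\,dR_{it}$, where $\int\phi_{it}\,dR_{it}=0$ and $\int\phi_{it}^2\,dR_{it}\le\kappa$. If*

$$\kappa D\le\gamma,\qquad T\kappa^2D\le\gamma,\qquad \gamma\le1/16,$$

*then the law of the observations is within total variation distance $6\gamma$ of $\bigotimes R_{it}$.*

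The product $\bigotimes R_{it}$ is the law obtained when the $\sigma_{it}$ are independent uniform signs.

*Proof.* **Second moment.** Let $\Lambda$ be the likelihood ratio with respect to $\bigotimes R_{it}$. Primes denote an independent copy of the labels and signs. Expanding over sets $S$ of entries,

$$\mathbb E_R\Lambda^2\le\sum_S\kappa^{|S|}\Big(\mathbb E\prod_{c\in S}\sigma_c\Big)^2=\mathbb E\prod_{i,t}(1+\kappa\sigma_{it}\sigma'_{it})=\mathbb E\,\Phi_N^T .$$

Here $\eta_i=\varepsilon_i\varepsilon_i'$ and

$$\Phi_k=\mathbb E_{\theta,\theta'}\prod_{i\le k}\big(1+\kappa\eta_i\theta_{a_i}\theta'_{a'_i}\big),$$

where $\theta,\theta'$ now denote single columns of signs. We expose the triples $(a_i,a_i',\eta_i)$ one at a time.

**An Ising model.** Put $\lambda=\operatorname{arctanh}\kappa\le2\kappa$ and

$$G_k(a,a')=\sum_{i\le k}\eta_i\mathbf 1\{a_i=a,\ a'_i=a'\}.$$

Let $\Gamma_k(a,a')$ be the mean of $\theta_a\theta'_{a'}$ under the law proportional to $\exp(\lambda\theta^\top G_k\theta')$. Since $1+\kappa y=e^{\lambda y}/\cosh\lambda$ for $y=\pm1$,

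$$\Phi_{k+1}=\Phi_k\big(1+\kappa\eta_{k+1}\Gamma_k(a_{k+1},a'_{k+1})\big). \tag{8}$$

We bound $\Gamma_k$ by Dobrushin's argument [7]. Let $H$ be the symmetric matrix of absolute couplings between the spins. Its off-diagonal blocks are $\lambda|G_k|$ and its transpose, with absolute values taken entrywise. Its row sums are at most $\lambda D\le1/8$.

Condition one spin $y$ to be $+1$ or $-1$, and couple the two Glauber dynamics optimally at each update. In a stationary law of the coupled chain, the disagreement probabilities satisfy $\pi_y=1$ and $\pi_x\le\sum_{x'}H_{xx'}\pi_{x'}$ for $x\ne y$. Iterating gives $\pi_x\le\sum_{j\ge1}(H^j)_{xy}$.

By sign symmetry, the correlation of spins $x$ and $y$ is at most $\pi_x$ in absolute value. Only odd powers of $H$ connect the two sides, so entrywise

$$|\Gamma_k|\le\sum_{j\ge0}\big(\lambda^2|G_k||G_k|^\top\big)^j\lambda|G_k| .$$

The operator norm of $|G_k|$ is at most $D$. Therefore

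$$\max|\Gamma_k|\le4\kappa D,\qquad \|\Gamma_k\|_F\le4\kappa\|G_k\|_F. \tag{9}$$

**A supermartingale.** For any entry $\Gamma$ of $\Gamma_k$, (9) gives $2T^2\kappa^2\Gamma^2\le32\gamma^2\le1$. Averaging over a uniform sign $\eta$,

$$\mathbb E(1+\kappa\eta\Gamma)^{2T}\le e^{2T^2\kappa^2\Gamma^2}\le1+4T^2\kappa^2\Gamma^2 .$$

Given the past, each new pair of labels has probability at most $(D/N)^2$. So (8) and (9) give

$$\mathbb E[\Phi_{k+1}^{2T}\mid\text{past}]\le\Phi_k^{2T}\exp\big(64\gamma^2\|G_k\|_F^2/N^2\big).$$

Set $Z=64\gamma^2N^{-2}\sum_{k<N}\|G_k\|_F^2$. Then $\mathbb E[\Phi_N^{2T}e^{-Z}]\le1$. Cauchy–Schwarz and Jensen's inequality yield

$$(\mathbb E\Phi_N^T)^2\le\mathbb Ee^Z\le\max_k\mathbb E\exp\big(64\gamma^2\|G_k\|_F^2/N\big).$$

Condition on the labels. Each entry of $G_k$ is a sum of some number $\nu$ of independent signs, and these numbers total at most $N$. Thus $\|G_k\|_F^2/N$ is a combination of squares of $1$-sub-Gaussian variables, with weights $\nu/N$ summing to at most one.

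By Jensen's inequality again, the last expectation is at most $(1-128\gamma^2)^{-1/2}$. Hence $\mathbb E_R\Lambda^2\le1+128\gamma^2$, and the total variation distance is at most $\frac12\sqrt{128}\,\gamma\le6\gamma$. ∎

### C.2 Proof of Thm. 3

For $f\in[-1,1]$, let $\nu_f$ put mass $(1\pm f)/2$ on $x_\pm$. Its embedding is a fixed element plus $fw$, where

$$w=\tfrac12\{\mathbf k(x_+,\cdot)-\mathbf k(x_-,\cdot)\},\qquad 0<\|w\|\le1 .$$

Consider $k$ independent draws from laws $\nu_{\pm h}$, with the signs known up to one common unknown sign. The two possible joint laws $P_\pm$ have the form $(1\pm\phi)\,dR$, where $R$ is their average. Moreover,

$$\int\phi^2dR\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2=2\{1-(1-h^2)^{k/2}\}\le2kh^2. \tag{10}$$

Given an $L$-Lipschitz $f(u,v)$, define two arrays in $\mathcal F_{r,L}$:

- the *null array* has $\mu^{(1)}=\mu^{(0)}=\nu_f$;
- the *alternative array* has $\mu^{(1)}=\nu_f$ and $\mu^{(0)}=\nu_{-f}$.

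**The case $\rho_\star=1/T$.** Place each row at one of two points at distance $2$, according to an independent uniform sign $\varepsilon_i$. Place column $1$ at distance $2$ from a point holding all other columns. Let $f=(L\wedge1)\varepsilon_i$ in column $1$, and $f=0$ elsewhere.

Averaged over the signs, the null and alternative arrays give identical data laws. Under the alternative, $\psi^2=4(L\wedge1)^2\|w\|^2/T$. This proves (a) in this case.

**Construction when $\rho_\star>1/T$.** Write $\rho=\rho_\star$ and set

$$K_0=\rho^{-r/2}\le N,\quad K=\lceil K_0\rceil,\quad D=\lceil N/K\rceil,\quad D'=\lceil T/K\rceil .$$

Let $h^2=c_1\rho$, where $c_1=\min\{L^2/64,\,1/2000\}$.

Use $2K$ labels. Give each row in turn a label $a_i$, uniformly among those used fewer than $D$ times. At least $K$ labels are always available, so each has conditional probability at most $1/K\le D/N$. Give the columns labels $b_t$ in the same way, with capacity $D'$. With independent uniform signs, put

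$$\sigma_{it}=\varepsilon_i\,\varepsilon'_t\,\theta_{a_ib_t}.$$

The cube contains at least $(L/h)^r\ge4K$ points at mutual distance at least $2h/L$. Assign one point to each (label, sign) pair. This determines $u_i$ and $v_t$.

The values $f(u_i,v_t)=h\sigma_{it}$ are then $L$-Lipschitz. Extend $f$ to the whole domain by McShane's theorem and clip it to $[-h,h]$. The same extension applies in the previous case. The alternative array has $\psi^2=4c_1\|w\|^2\rho$.

Let $\mathbb P_{\rm blk}$ be the law of the data under the null array in a randomized trial, averaged over labels and signs. Let $\mathbb P_\circ$ be the corresponding law when all $\sigma_{it}$ are independent uniform signs. We claim that

$$\mathrm{TV}(\mathbb P_{\rm blk},\mathbb P_\circ)\le0.05. \tag{11}$$

If $\rho=N^{-2/r}$, then $D=D'=1$ and the two laws coincide. Otherwise $\rho=\rho_1\wedge\rho_2$. We have $D\le2N/K_0$ and $D'\le2T/(K_0\wedge T)$. So (7) and $\rho>1/T$ give

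$$Tn^2\rho^2DD'\le4,\qquad n\rho DD'\le4. \tag{12}$$

**Removing the row structure.** Reveal the column labels and column signs. Within each row, merge the entries that share a column label.

This leaves $T'\le2K\wedge T$ columns, and $T'D'\le4T$. The merged entry $(i,b)$ holds at most $nD'$ measurements, governed by the single sign $\varepsilon_i\theta_{a_ib}$. By (10) we may take $\kappa=2nD'h^2$. Then (12) gives

$$\kappa D\le8c_1,\qquad T'\kappa^2D\le64c_1^2\le8c_1 .$$

By Lem. C.1, we may replace the signs $\varepsilon_i\theta_{a_ib}$ by independent signs $\vartheta_{ib}$, at a cost of $48c_1$ in total variation.

**Removing the column structure.** Now hide the column labels and signs again, so that $\sigma_{it}=\varepsilon'_t\vartheta_{ib_t}$. If $D'=1$, these signs are already independent.

Otherwise $K_0<T$. Apply Lem. C.1 with rows and columns exchanged and $\kappa=2nh^2$. By (12), $\kappa D'\le8c_1$. Since $\rho\le\rho_2$,

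$$N\kappa^2D'\le8c_1^2\,n^2\rho^2NT/K_0\le8c_1^2 .$$

This costs another $48c_1$. As $96c_1\le0.05$, (11) follows.

**Part (a).** Exchanging $x_+$ and $x_-$ in every control entry maps the null data law to the alternative data law. It leaves $\mathbb P_\circ$ unchanged. The two mixtures are therefore within total variation distance $0.1$, which proves (a).

**Part (b).** Put $\beta=1-2p$. Generate each entry independently as follows:

- $A_c$ is a fair coin, and $\sigma^0_c$ is an independent uniform sign;
- $\sigma^1_c$ is a sign with mean $0$ if $A_c=1$, and mean $\beta$ if $A_c=0$;
- $\mu^{(a)}_c=\nu_{h\sigma^a_c}$.

The observed data have law exactly $\mathbb P_\circ$. Given the distributions, the assignments are independent with propensities $1/(2+\beta\sigma^1_c)\in[p,1-p]$. So Assumptions 1 and 2 hold, and the confidence set must cover $\bar\tau$.

The variables $\sigma_c^1-\sigma^0_c$ are independent, with mean $\beta/2$ and variance at most $2$. By Chebyshev's inequality and the bound on $M$, we have $\|\bar\tau\|\ge\beta h\|w\|/4$ with probability at least $0.9$.

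The confidence set thus contains a point of at least this norm with $\mathbb P_\circ$-probability at least $0.8$. By (11), it does so with $\mathbb P_{\rm blk}$-probability at least $0.75$.

Under $\mathbb P_{\rm blk}$ the true effect is zero, so the set also contains $0$ with probability at least $0.9$. Its squared diameter is therefore at least $\beta^2c_1\|w\|^2\rho/16$ with probability at least $0.65$. The same holds for at least one array in the mixture. ∎

## Appendix D. Proof of Prop. 2: One measurement is not enough

The argument follows the idea of [2, 15]. Condition on the measurements $(X_c)$. By Bayes' rule and the likelihood ratio bound, the assignments are then independent with propensities in $[p,1-p]$.

This conditional law is exactly the data law of the array $\mu_c^{(0)}=\mu_c^{(1)}=\boldsymbol\delta_{X_c}$ with those propensities, where $\boldsymbol\delta_x$ is the point mass at $x$. That array has $\psi=0$ and satisfies Assumptions 1 and 2. The test therefore rejects with conditional probability at most $\delta$. Averaging over $(X_c)$ finishes the proof. ∎
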